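# Finite-Sample and Locally Minimax Testing of Regression Monotonicity in the Presence of Known Ordinary Smooth Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a response equals $g(X)$ plus independent noise, and that $X$ is observed with an independent additive error whose distribution is known and ordinary smooth. Carroll, Delaigle and Hall (2011) tested monotonicity of $g$ by tilting a deconvolution estimator, and proved consistency against fixed smooth alternatives. We introduce a local version of their statistic, in which the response is also transformed. The test keeps its level for every sample size, every nondecreasing $g$, and all distributions of $X$ and of the noise. It is exponentially consistent against every $g$ that is not almost everywhere nondecreasing, without smoothness or moment conditions.

Suppose further that the error characteristic function is asymptotic to a multiple of $t^{-\alpha}$, and that the design density is bounded. Near a point where that density is positive and continuous, the test detects negative slopes of order $(\log n/n)^{(s-1)/(2s+2\alpha+1)}$, adaptively over pointwise smoothness $1<s\le3$. Under regularity conditions that cover Laplace or gamma errors, and normal, logistic or Student noise, both the rate and the constant are locally minimax. The constant involves an information which, even for normal noise, can exceed the precision of the usual deconvolution estimator by an arbitrarily large factor.

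KEYWORDS. Adaptive testing; Deconvolution; Empirical likelihood; Errors in variables; Exact constant; Monotone function; Multiscale test; Tilting.

## 1 Introduction

When a dose or exposure $X$ can be recorded only through a contaminated value $W$, it is hard to decide whether the mean response $g(X)$ increases with $X$. Contamination can hide a short decrease, and the deconvolution needed to reveal it creates spurious oscillations. A test should not mistake these for real features, and it should find decreases as slight as the data permit.

Carroll, Delaigle and Hall (2011), referred to below as CDH, measured how far the observations must be reweighted, or tilted, before the estimator of Fan and Truong (1993) becomes monotone. Their Theorem 3 states that this distance is of order at least $n$ under a fixed alternative, from which they deduce consistency of a bootstrap test. It assumes three derivatives of $g$ and of the design density, positivity of both, and sufficiently many moments of the response. It does not say how small a violation can be detected. Their result on the level excludes functions with flat parts (see their Remark 11).

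In this paper we work in the same model, with a known ordinary smooth error distribution, and obtain stronger conclusions for a modified statistic. We tilt separately on many windows and for many transformations of the response. The test is valid in finite samples over the whole null hypothesis, and the order $n$ bound holds without any of the assumptions just listed. Our main result is the exact local detection boundary, for pointwise smoothness $1<s\le3$ and regular design, error and noise distributions. One test attains it, without knowledge of the smoothness, the design or the noise distribution.

The boundary has a feature caused by measurement error. Observations with $W$ near $x$ include some whose $X$ is far from $x$, and their responses help to identify them. A nonlinear transformation of the response can therefore be much more informative than the response itself, even when the noise is normal. The best transformation need not be monotone, and part of our work is to use it without losing validity. The lower bound must likewise allow for information in nonlinear functions of the response.

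For error-free covariates, monotonicity tests and their rates were studied by Ghosal *et al.* (2000), Baraud *et al.* (2005), Akakpo *et al.* (2014) and Chetverikov (2019). Dümbgen and Spokoiny (2001) introduced scale-dependent penalties, which we borrow, and obtained exact constants for particular smoothness classes in Gaussian white noise. The description of such constants by extremal problems follows Donoho (1994) and Lepski and Tsybakov (2000).

With measurement error, Meister (2009) and Schmidt-Hieber *et al.* (2013) test shape properties of a density, the latter by multiscale methods. Benjrada *et al.* (2026) test concavity of a distribution function. For regression, the closest later work is that of Kato and Sasaki (2019), whose uniform confidence bands can be used to test monotonicity. They allow the error distribution to be estimated, but their guarantee is asymptotic and requires a smooth design and undersmoothing. We know of no earlier finite-sample guarantee, or sharp detection boundary, for testing regression monotonicity with errors in variables.

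## 2 Methodology

### 2.1 Model and tilted estimator

We observe independent copies $(W_1,Y_1),\dots,(W_n,Y_n)$ of $(W,Y)$, where
$$Y=g(X)+\epsilon,\qquad W=X+U,\tag{2.1}$$
$g$ is measurable, and $X$, $U$ and $\epsilon$ are independent. The null hypothesis $H_0$ is that $g$ is nondecreasing on $[0,1]$. The characteristic function $\phi_U$ of $U$ is known and, as in CDH, for some $B_1,\alpha>0$,
$$|\phi_U(t)|\ge B_1(1+|t|)^{-\alpha}\quad\text{for all }t.\tag{2.2}$$
For a function $f$ we write $\phi_f(t)=\int e^{itx}f(x)\,dx$.

Fix an integer $r\ge\alpha+3$. Let $K$ be the density of a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$, that is, the B-spline of order $r$. Given a bandwidth $h$, weights $p_j$ and a transformation $T$, define
$$K_U(u)=\frac1{2\pi}\int e^{-itu}\frac{\phi_K(t)}{\phi_U(t/h)}\,dt,\qquad 
\widehat g_T(x\,|\,p)=\frac{\sum_jp_jT(Y_j)K_U\{(x-W_j)/h\}}{\sum_jp_jK_U\{(x-W_j)/h\}}.$$
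We choose this $K$ because it is compactly supported and log-concave. Smoothing with a log-concave kernel preserves monotonicity under any design (see Mukerjee, 1988).

Let $\mathcal T$ be the class of nonzero functions $T$ with $T(0)=0$ whose derivative is continuous, compactly supported and piecewise linear, with finitely many rational knots and rational values at the knots. Enumerate $\mathcal T$, and let $\iota(T)\ge1$ be the index of $T$. We denote by $T^{[j]}$ the member whose derivative equals 1 on $[-j,j]$ and falls linearly to 0 at $\pm(j+1)$.

### 2.2 Hypothesis testing

A *window* $\omega$ consists of a bandwidth $h=2^{-m}$, with $m\ge1$, a run $x_1<\dots<x_M$ of $M\ge2$ consecutive multiples of $h$, and a transformation $T\in\mathcal T$. We add the points $x_0=x_1-rh$ and $x_{M+1}=x_M+rh$, and require that
$$\mathcal J(\omega)=(x_0-rh/2,\;x_{M+1}+rh/2)\subset[0,1].$$

Put $d=M+2$ and $T_1=\dots=T_M=T$. Let $T_0(y)$ and $T_{M+1}(y)$ be the positive and negative variations of $T'$ on $(-\infty,y]$. These two functions are bounded, continuous and nondecreasing, and $T'=T_0-T_{M+1}$. Let $\tau=\max_k\sup|T_k|$. For $a=(a_0,\dots,a_{M+1})\in[-\tau,\tau]^d$, define the vector $Z_j(a)$ by
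$$Z_{jk}(a)=\{T_k(Y_j)-a_k\}\,\kappa_k(W_j),\qquad\kappa_k(w)=h^{-1}K_U\{(x_k-w)/h\}.$$
Its Euclidean norm is at most $b/2$, where $b=4\tau d^{1/2}h^{-1}\sup|K_U|$.

If $T$ is nondecreasing, let $\mathcal N$ be the set of $a\in[-\tau,\tau]^d$ with $a_1\le\dots\le a_M$. Otherwise, let it be the set on which
$$a_1\le\dots\le a_M\quad\text{or}\quad a_0\le a_{M+1}.\tag{2.3}$$
The tilting distance for the window is
$$D(\omega)=\inf\Big\{-\sum_{j=1}^n\log(np_j):\ p_j>0,\ a\in\mathcal N,\ \Big\|\sum_jp_jZ_j(a)\Big\|\le b\Big(1-\sum_jp_j\Big)\Big\}.\tag{2.4}$$
Finally, put
$$S(\omega)=(1-d^{-1})D(\omega)-\log(1/h)-2\log(m+1)-2d\log(9d)-\iota(T),$$
and $S_n=\sup_\omega S(\omega)$. At level $\beta\in(0,1)$, we reject $H_0$ if $S_n>\log(1/\beta)$.

**Remark 1.** The objective in (2.4) is the distance $D_0$ of CDH. When $\sum_jp_j=1$, the constraint says that $\widehat g_{T_k}(x_k\,|\,p)=a_k$ wherever this ratio is defined. We also allow some mass to be left unassigned, in exchange for slack in the constraint; compare Honda and Takemura (2010). The second option in (2.3) covers the possibility that $T$ reverses the order of the responses.

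**Remark 2.** The weights $p_j=2/(3n)$ are always feasible, so $D(\omega)\le n\log(3/2)$. Hence, for each $n$, only finitely many windows can lead to rejection.

## 3 Theoretical properties

### 3.1 Introduction

We give four theorems. They concern the level of the test (Theorem 1), its consistency (Theorem 2), the local alternatives that it detects (Theorem 3), and those that no test detects (Theorem 4). The last two together form the main result. Proofs are in the appendix.

### 3.2 Level of the test

**Theorem 1.** *Assume (2.1) and (2.2). For every $n$, every $g$, and all distributions of $X$ and $\epsilon$,*
$$P\big\{S(\omega)>\log(1/\beta)\text{ for some }\omega\text{ such that }g\text{ is nondecreasing on }\mathcal J(\omega)\big\}\le\beta.$$
*In particular, under $H_0$ the probability of rejection is at most $\beta$.*

**Remark 3.** Constant and discontinuous $g$ are included, and $X$ need not have a density. The theorem also locates violations: with probability at least $1-\beta$, every significant window contains one.

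### 3.3 Consistency

Call a function *essentially nondecreasing* if it is nondecreasing on $(0,1)\setminus\mathcal E$ for some set $\mathcal E$ with $P(X\in\mathcal E)=0$.

**Theorem 2.** *Assume (2.1) and (2.2), and that $g$ is not essentially nondecreasing.*

*(i) There is $c>0$ such that $P(S_n\ge cn)\ge1-e^{-cn}$ for all large $n$.*

*(ii) Suppose that $g$ is bounded, and replace it in (2.1) by $\mu+\delta_ng$, where $\mu$ is constant, $0<\delta_n\le1$ and $n\delta_n^2\to\infty$. Then $P(S_n\ge cn\delta_n^2)\to1$ for some $c>0$.*

**Remark 4.** Part (i) strengthens the conclusion of Theorem 3 of CDH, with $S_n$ in place of their statistic, and covers all their alternatives. It needs no smoothness, positivity or moment assumption.

### 3.4 The detection boundary

Fix a function $g_*$, a density $f_*$ and a point $x_*\in(0,1)$, and put $y_*=g_*(x_*)$. We assume that:

> (a) $U$ has a density $f_U$, and $t^\alpha\phi_U(t)\to A\in\mathbb C\setminus\{0\}$ as $t\to+\infty$; (b) $f_*$ is bounded, and is continuous and positive at $x_*$; (c) $g_*$ is continuous at $x_*$.  (3.1)

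Condition (a) is standard (Fan, 1991). For $T\in\mathcal T$ write $G(y)=E\,T(y+\epsilon)$, and define
$$V_T(w)=\int E\big[T\{g_*(x)+\epsilon\}-G(y_*)\big]^2f_*(x)f_U(w-x)\,dx,\qquad 
e(T)=\frac{|A|^2f_*(x_*)^2G'(y_*)^2}{V_T(x_*)}.$$
The *information* $I$ is the supremum of $e(T)$ over those $T$ with $G'(y_*)\ne0$. It is positive. If it is infinite, $I$ may be given any finite positive value in Theorem 3.

For real $a$ let $\|f\|_a^2=(2\pi)^{-1}\int|t|^{2a}|\phi_f(t)|^2dt$. For $1<s\le3$ and $L>0$, define
$$H=H_n=\Big\{\frac{2\log n}{(2s+2\alpha+1)\,I\,L^2\,n}\Big\}^{1/(2s+2\alpha+1)},\tag{3.2}$$
$$C_{s,\alpha}=\inf_\Phi\big\{B(\Phi)+\|\Phi'\|_\alpha\big\},\qquad B(\Phi)=\int|u|^s|\Phi'(u)|\,du.\tag{3.3}$$
The infimum is over even probability densities in $C_c^\infty$, the class of smooth, compactly supported functions. It is positive, because $B(\Phi)\ge s\int|u|^{s-1}\Phi$, so that a bound on $B(\Phi)$ keeps $|\phi_\Phi|\ge\frac12$ on a fixed interval.

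We call a sequence $(g_n,f_n)$ of regression functions and design densities a *$c$-alternative* if $\sup|g_n-g_*|+\sup|f_n-f_*|\to0$, and there are points $x_n^\circ\to x_*$ and real numbers $e_n$ such that, for large $n$,
$$\big|g_n(x_n^\circ+z)-g_n(x_n^\circ)-g_n'(x_n^\circ)z-e_nz^2\big|\le L|z|^s\quad\text{for }|z|\le1/\log n,\tag{3.4}$$
$$g_n'(x_n^\circ)\le-c\,L\,H_n^{s-1}.\tag{3.5}$$
The distribution of $\epsilon$ is held fixed. Condition (3.4) is pointwise smoothness of the type used by Sacks and Ylvisaker (1978). It is implied by a Hölder condition of order $s$.

**Theorem 3.** *Assume (2.1), (2.2) and (3.1). Let $1<s\le3$, $L>0$ and $c>C_{s,\alpha}$. Under any $c$-alternative there are $c'>0$ and nonrandom windows $\omega_n$, with $\mathcal J(\omega_n)$ containing $x_n^\circ$ and of length $O(H_n)$, such that*
$$P\{S(\omega_n)\ge c'\log n\}\to1.$$
*In particular, the power of the test converges to 1.*

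For the converse, let $q=\lfloor\alpha\rfloor+1$ and assume that:

> (a) $0$ is in the support of $U$, $f_U$ has $q$ continuous derivatives on $\mathbb R\setminus\{0\}$, and $\int_{|u|>\eta}(f_U^{(q)})^2/f_U<\infty$ for each $\eta>0$, where $0/0=0$; (b) $\epsilon$ has a positive density $f_\epsilon$ with $q+1$ continuous derivatives, and there are $\eta_0>0$ and a function $\Lambda$, with $\int\Lambda^3f_\epsilon<\infty$, such that $|f_\epsilon^{(l)}(y+t)|\le\Lambda(y)f_\epsilon(y)$ and $f_\epsilon(y)\le\Lambda(y)f_\epsilon(y+t)$ for all $y$, $|t|\le\eta_0$ and $0\le l\le q+1$; (c) $g_*$ is nondecreasing on $[0,1]$.  (3.6)

Laplace and gamma errors satisfy (2.2), (3.1)(a) and (3.6)(a). Normal, logistic and Student densities satisfy (3.6)(b).

**Theorem 4.** *Assume (2.1), (2.2), (3.1) and (3.6). Then*
$$I=|A|^2f_*(x_*)^2\,\min_{t\in\mathbb R}\int\frac{\{f_\epsilon'(y-y_*)-tf_\epsilon(y-y_*)\}^2}{p_*(y)}\,dy<\infty,\tag{3.7}$$
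*where $p_*(y)=\int f_\epsilon\{y-g_*(x)\}f_*(x)f_U(x_*-x)\,dx$.*

*Let $1<s\le3$, $L>0$ and $0<c<C_{s,\alpha}$. Consider any sequence of tests that have level $\beta$ under $H_0$ when the design density is $f_*$ and the noise density is $f_\epsilon$. There is a $c$-alternative, with $e_n=0$ and $\sup|f_n-f_*|=O(H_n^s)$, along which the limit superior of the power is at most $\beta$.*

The tests in Theorem 4 may depend on $s$, $L$, $g_*$, $f_*$, $x_*$ and $f_\epsilon$. Ours uses none of them, so adaptation costs nothing, even in the constant.

**Remark 5.** Suppose that $g_*$ is bounded and $\epsilon$ has variance $\sigma^2<\infty$. Then $e(T^{[j]})\to1/v$, where
$$v=|A|^{-2}f_*(x_*)^{-2}\int\big[\sigma^2+\{g_*(x)-y_*\}^2\big]f_*(x)f_U(x_*-x)\,dx$$
is the variance factor of the Fan–Truong estimator. Thus $Iv\ge1$.

The gain can be arbitrarily large. Let $\epsilon$ be normal and let $\sigma\to0$. Approximating $T^{[1]}\{(y-y_*)/\sigma\}$ within $\mathcal T$ gives $I\ge\text{const.}\,\sigma^{-2}$. However, $v$ stays away from zero unless $g_*=y_*$ almost everywhere under the weight $f_*(x)f_U(x_*-x)$.

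**Remark 6.** The minimum over $t$ in (3.7) is the price of not knowing the design. It is analogous to the efficient score projection in parametric errors-in-variables models (Tsiatis and Ma, 2004).

**Remark 7.** If $g_*$ is constant, the null and alternative functions constructed for Theorem 4 have Hölder seminorms of order $s$, on the whole line, bounded by a constant multiple of $L$. So the rate $(\log n/n)^{(s-1)/(2s+2\alpha+1)}$ cannot be improved for ordinary Hölder classes either. The exact constant is claimed only for (3.4).

**Remark 8.** For exponential errors and $s=3$ the constant is explicit. Among densities with variance $z^2/9$, the triweight density minimizes $\int(\Phi'')^2$, with value $35z^{-5}$ (Terrell, 1990). It also gives equality in $B(\Phi)\ge z^2/3$. Minimizing over $z$ yields $C_{3,1}=\frac35(15\sqrt{35}/4)^{4/9}\approx2.38$.

## 4 Discussion

Tilting locally, and over transformed responses, gives a test that is valid in finite samples and, under the conditions of Theorem 4, asymptotically sharp. These results concern $S_n$; they do not establish validity of the bootstrap in CDH. Our penalty was chosen for ease of proof and is likely to be conservative in moderate samples. We have not studied the test numerically.

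Independence of $\epsilon$ and $X$, which CDH also assume, is what allows us to transform the response. We have not treated supersmooth or unknown error distributions. Functions with more than three derivatives are covered by the case $s=3$, but we claim no optimality over those smaller classes.

## A Appendix

Throughout, $C$ denotes a positive constant whose value may change. For a given window put $K_k(x)=h^{-1}K\{(x_k-x)/h\}$ and $G_k(y)=E\,T_k(y+\epsilon)$. Fourier inversion gives $E\kappa_k(x+U)=K_k(x)$, so that
$$E\,Z_{jk}(a)=E\big([G_k\{g(X)\}-a_k]K_k(X)\big).$$
Hence $EZ_j(a^0)=0$, where
$$a_k^0=E[G_k\{g(X)\}K_k(X)]\big/EK_k(X).$$
If the denominator vanishes, $a_k^0$ may be chosen freely in $[-\tau,\tau]$.

Put $\widehat f_k=n^{-1}\sum_j\kappa_k(W_j)$ and $\widehat a_k=(n\widehat f_k)^{-1}\sum_jT_k(Y_j)\kappa_k(W_j)$. When $\widehat f_k\neq0$,
$$\sum_jZ_{jk}(a)=n\widehat f_k(\widehat a_k-a_k).\tag{A.1}$$
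Finally, for $\|\lambda\|\le1/b$ let $\ell(\lambda,a)=\sum_j\log\{1+\lambda^{\mathsf T}Z_j(a)\}$. Note that $|\lambda^{\mathsf T}Z_j(a)|\le\frac12$.

### A.1 Proof of Theorem 1

We use two lemmas. The first is a form of empirical likelihood duality (Owen, 2001). The second adapts the device of integrating over multipliers and shrinking towards the best one; see Blum and Kalai (1999) and Agrawal *et al.* (2021).

**Lemma 1.** $D(\omega)=\min_{a\in\mathcal N}\max_{\|\lambda\|\le1/b}\ell(\lambda,a)$.

*Proof.* Fix $a$. If $p$ is feasible then, since $\log u\le u-1$,
$$\ell(\lambda,a)+\sum_j\log(np_j)\le n\Big(\sum_jp_j+\lambda^{\mathsf T}\sum_jp_jZ_j-1\Big)\le0.$$
Conversely, let $\widehat\lambda$ maximize $\ell(\cdot,a)$, and put $p_j=\{n(1+\widehat\lambda^{\mathsf T}Z_j)\}^{-1}$ and $z=\sum_jp_jZ_j$. The gradient of $\ell$ at $\widehat\lambda$ is $nz$, so optimality over the ball gives $\widehat\lambda^{\mathsf T}z=\|z\|/b$. Also $\sum_jp_j+\widehat\lambda^{\mathsf T}z=1$. Thus $p$ is feasible, and its objective value is $\ell(\widehat\lambda,a)$. □

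**Lemma 2.** *If $EZ_j(a)=0$, then $\widehat\ell=\max_{\|\lambda\|\le1/b}\ell(\lambda,a)$ satisfies $E\exp\{(1-d^{-1})\widehat\ell\}\le(9d)^{3d/2}$.*

*Proof.* Integrals in this proof are over $\|\lambda\|\le1/b$. Put $\eta=1/(3d)$, $\theta=1-\eta$, $Q(\lambda)=nE(\lambda^{\mathsf T}Z_1)^2$ and $F(t)=\int e^{-tQ}$. Rescaling $\lambda$ shows that $F(t)\le(3/t)^{d/2}F(3)$ for $0<t\le3$. For $|u|\le\frac12$,
$$(1+u)^\theta\le1+\theta u-\eta u^2/9,\qquad(1+u)^{-1}\le1-u+2u^2.$$
Hence $Ee^{\theta\ell}\le e^{-\eta Q/9}$ and $Ee^{-\ell}\le e^{2Q}$. The variables $R_1=F(3)^{-1}\int e^{\theta\ell}$ and $R_2=F(3)^{-1}\int e^{-\ell-3Q}$ therefore satisfy $ER_1\le(27/\eta)^{d/2}$ and $ER_2\le3^{d/2}$.

Restrict the integral defining $R_1$ to the points $\theta\widehat\lambda+\eta\lambda$ with $\|\lambda\|\le1/b$. Concavity of $\ell$, followed by Jensen's inequality, gives
$$R_1\ge\eta^de^{\theta^2\widehat\ell}F(3)^{-1}\int e^{\theta\eta\ell-3Q}\ge\eta^de^{\theta^2\widehat\ell}R_2^{-\theta\eta}.$$
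By Hölder's inequality,
$$E\exp\{\theta^2\widehat\ell/(1+\theta\eta)\}\le\max(\eta^{-d}ER_1,\,ER_2)\le(3/\eta)^{3d/2}.$$
The lemma follows because $\widehat\ell\ge0$ and $\theta^2/(1+\theta\eta)\ge1-3\eta$. □

Suppose now that $g$ is nondecreasing on $\mathcal J(\omega)$. We show that $a^0$ can be chosen in $\mathcal N$. Let $\mathcal J_1=(x_1-rh/2,\,x_M+rh/2)$.

First assume that $\gamma=G\circ g$ is nondecreasing on $\mathcal J_1$, as it is when $T$ is nondecreasing. By log-concavity, $K_k(x)K_l(x')\ge K_k(x')K_l(x)$ for $k<l$ and $x<x'$. So, if $X'$ is an independent copy of $X$ and $1\le k<l\le M$,
$$E\big[\{\gamma(X')-\gamma(X)\}\{K_k(X)K_l(X')-K_k(X')K_l(X)\}\big]\ge0.$$
This says that $a_k^0\le a_l^0$ whenever both denominators are positive. The free coordinates can be filled in so that $a_1^0\le\dots\le a_M^0$.

Next let $T$ fail to be nondecreasing. If $a_0^0$ or $a_{M+1}^0$ is free, we can arrange that $a_0^0\le a^0_{M+1}$. By (2.3), it remains to treat the case where neither is free and $a_0^0>a^0_{M+1}$. Let $y$ lie between two values taken by $g$ on $\mathcal J_1$. Then $y\ge g(x)$ wherever $K_0(x)>0$, and $y\le g(x)$ wherever $K_{M+1}(x)>0$. Since $G_0$ and $G_{M+1}$ are nondecreasing,
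$$G'(y)=G_0(y)-G_{M+1}(y)\ge a_0^0-a^0_{M+1}>0.$$
Thus $G\circ g$ is nondecreasing on $\mathcal J_1$, and the previous paragraph applies.

Lemmas 1 and 2 now give $Ee^{S(\omega)}\le h(m+1)^{-2}(9d)^{-d/2}e^{-\iota(T)}$. There are at most $1/h$ windows with given $m$, $d$ and $T$, so these bounds sum to less than 1. Markov's inequality completes the proof.

### A.2 Proof of Theorem 2

For bounded measurable $\gamma$, write $a_k(\gamma)=E\{\gamma(X)K_k(X)\}/EK_k(X)$. We claim that if $\gamma$ is not essentially nondecreasing, then for some window and some $1\le k<l\le M$,
$$EK_k(X)>0,\qquad EK_l(X)>0,\qquad a_k(\gamma)>a_l(\gamma).\tag{A.2}$$

To see this, let $\gamma_h=h\sum_ka_k(\gamma)K_k$, where the sum is over the whole grid $h\mathbb Z$. Since $h\sum_kK_k=1$, the map $\gamma\mapsto\gamma_h$ is a contraction in $L^1(P_X)$. We have $\gamma_h\to\gamma$ in that space for bounded, uniformly continuous $\gamma$, and hence for all bounded $\gamma$.

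If (A.2) never holds, the coefficients at grid points in $[2rh,1-2rh]$ are nondecreasing, once the undefined ones are filled in. A B-spline series with nondecreasing coefficients is nondecreasing, so $\gamma_h$ is nondecreasing on $[3rh,1-3rh]$. Passing to an almost surely convergent subsequence shows that $\gamma$ is essentially nondecreasing. This proves the claim.

Fix a window satisfying (A.2), with $T$ nondecreasing. Take $\lambda_k=t/\widehat f_k$, $\lambda_l=-t/\widehat f_l$, and the other coordinates zero. Use Lemma 1, (A.1), and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. When $\widehat f_k$ and $\widehat f_l$ exceed half their means, we obtain, for a constant $t_0>0$,
$$D(\omega)\ge n\{t(\widehat a_k-\widehat a_l)-Ct^2\},\qquad0\le t\le t_0.\tag{A.3}$$

Let $G^{[j]}(y)=E\,T^{[j]}(y+\epsilon)$. As $j\to\infty$, its derivative converges to 1 uniformly on bounded sets. If every $G^{[j]}\circ g$ were essentially nondecreasing, then $g$ would be too. So (A.2) holds with $\gamma=G^{[j]}\circ g$ for some $j$, and we take $T=T^{[j]}$. The window is fixed, and all summands in $\widehat f_k$ and $\widehat f_k\widehat a_k$ are bounded. Hoeffding's inequality and (A.3), with $t$ small and fixed, prove (i).

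For (ii), apply (A.2) to $\gamma=g$. As $j\to\infty$, the function $\delta_n^{-1}\{G^{[j]}(\mu+\delta_ng)-G^{[j]}(\mu)\}$ converges to $g$, uniformly in $x$ and $n$. For a large fixed $j$ we therefore have $a_k^0-a_l^0\ge\delta_n/C$. Also $\widehat a_k-a_k^0=O_p(n^{-1/2})=o_p(\delta_n)$, and likewise for $l$. Take $t$ in (A.3) to be a small multiple of $\delta_n$.

### A.3 Proof of Theorem 3

Put $\nu=H^{-2\alpha-1}$. By (3.2),
$$nIL^2H^{2s}/\nu\sim2\log(1/H).\tag{A.4}$$
Since $c>C_{s,\alpha}$, there are a density $\Phi$ as in (3.3) and positive constants $\eta,c_1,c_2$ such that, for both signs,
$$(1+\eta)\|\Phi'\|_\alpha<c_1<c_2<c-B\{\Phi(\cdot\pm\eta)\}.\tag{A.5}$$
Fix $T\in\mathcal T$ with $\dot G\equiv G'(y_*)>0$ and $e(T)\ge I/(1+\eta)^2$.

By (3.4) and (3.5), on any bounded set and for large $n$,
$$\gamma(u)\equiv\frac{g_n(x_n^\circ+Hu)-g_n(x_n^\circ)}{LH^s}=-\delta u+\zeta u^2+\rho(u),\qquad\delta\ge c,\quad|\rho(u)|\le|u|^s.$$
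Here $\delta$ and $\zeta$ depend on $n$ and may be unbounded. Let $\varphi=\Phi(\cdot+\eta)$ if $\zeta\ge0$, and $\varphi=\Phi(\cdot-\eta)$ otherwise. Integration by parts gives
$$\int\gamma\varphi'\ge\delta+2\eta|\zeta|-B(\varphi).\tag{A.6}$$

*Step 1: choice of window.* Let both versions of $\varphi$ vanish outside $[-R,R]$. Let $\vartheta_0>0$ be a small constant, and choose the dyadic $h$ for which $\vartheta=h/H\in(\vartheta_0/2,\vartheta_0]$. Take $M=\lceil(4R+8)/\vartheta_0\rceil$ and write $u_k=(x_k-x_n^\circ)/H$. Place the window so that $u_1\in[-R-2,-R-1]$; then $u_M\ge R+1$. This defines $\omega_n$.

For $1\le k\le M$ put $v_k=\varphi(u_k+\vartheta)-\varphi(u_k)$. Since $\varphi\ge0$, summation by parts shows that
$$\sum_kv_k=0,\qquad\sum_kv_ka_k\le0\quad\text{whenever }a_1\le\dots\le a_M.\tag{A.7}$$

Define $\chi(u)=\vartheta^{-1}\sum_kv_kK\{(u_k-u)/\vartheta\}$. For $i\le r-2$, the derivative $\chi^{(i)}$ is a series in B-splines of order $r-i$, whose coefficients are difference quotients of $\varphi$ of order $i+1$. Those B-splines sum to 1, so $\sup|\chi^{(i)}-\varphi^{(i+1)}|\le C\vartheta_0$. As the supports are bounded and $\alpha\le r-2$, it follows that $\|\chi-\varphi'\|_\alpha\le C\vartheta_0$. These constants do not depend on $\vartheta_0$.

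*Step 2: the signal.* Uniformly on the window, $g_n\to y_*$ and $f_n\to f_*(x_*)$. Also $G'$ is continuous, and $|\gamma|=O(\delta+|\zeta|)$ there. By (A.6) and (A.7),
$$\frac{\sum_kv_ka_k^0}{\dot GLH^s}=\int\gamma\chi+o(\delta+|\zeta|)\ge\delta+2\eta|\zeta|-B(\varphi)-\{C\vartheta_0+o(1)\}(\delta+|\zeta|).$$
For small $\vartheta_0$, (A.5) shows that the limit inferior of the right side exceeds $c_2$.

From (2.2) and Plancherel's identity, $\sup|\kappa_k|=O(H^{-\alpha-1})$ and $E\kappa_k(W)^2=O(\nu)$. Hence $\widehat f_k\to f_*(x_*)$ in probability and, by (A.4), $\widehat a_k-a_k^0=O_p\{(\nu/n)^{1/2}\}=o_p(H^s)$. So, with probability tending to 1,
$$\sum_kv_k\widehat a_k\ge c_2\dot GLH^s.\tag{A.8}$$

*Step 3: the variance.* Let
$$Q=n^{-1}\sum_j\{T(Y_j)-G(y_*)\}^2\Big\{\sum_kv_k\kappa_k(W_j)\Big\}^2.$$
We have $\sum_kv_k\kappa_k(x_n^\circ+Hu)=H^{-\alpha-1}\chi_H(u)$, where $\chi_H$ has Fourier transform $H^\alpha\phi_\chi(t)/\phi_U(-t/H)$. Uniform convergence of $g_n$ and $f_n$ gives
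$$EQ=\nu\int\{V_T(x_n^\circ+Hu)+o(1)\}\chi_H(u)^2\,du,$$
where the $o(1)$ term is uniform in $u$. The function $V_T$ is bounded and continuous, being the convolution of a bounded function with $f_U$.

Any subsequence has a further subsequence along which $\vartheta$ and $u_1$ converge and $\varphi$ is fixed. Along it, $\chi_H$ converges in $L^2$ and $\int\chi_H^2-|A|^{-2}\|\chi\|_\alpha^2\to0$. This follows by dominated convergence from (2.2), (3.1)(a) and the bound $|\phi_\chi(t)|\le C(1+|t|)^{-r}$. Therefore, for small $\vartheta_0$,
$$\limsup\frac{EQ}{\nu f_*(x_*)^2}\le\frac{\dot G^2}{e(T)}\limsup\|\chi\|_\alpha^2<\frac{c_1^2\dot G^2}{I}.\tag{A.9}$$
Moreover, $\operatorname{var}Q=O(n^{-1}H^{-2\alpha-2}\nu)=o(\nu^2)$.

*Step 4: the tilting distance.* Choose $\eta_n\to0$ so slowly that $\eta_n\ge H^{1/2}$ and $\widehat a_k-G_k(y_*)=o_p(\eta_n)$ for $0\le k\le M+1$. The bounds below hold simultaneously for all $a\in\mathcal N$, with probability tending to 1.

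Suppose that $|a_k-G_k(y_*)|>\eta_n$ for some $k$. Then $|\widehat a_k-a_k|\ge H^{1/2}/2$. Let $\lambda$ have the single nonzero coordinate $\lambda_k=(H/\nu)\operatorname{sgn}(\widehat a_k-a_k)$, so that $b\|\lambda\|\to0$. By (A.1),
$$\ell(\lambda,a)\ge(n/\nu)\{H^{3/2}/C-O_p(H^2)\}.$$
By (A.4), and since $s>1$, this is of larger order than $\log n$.

Otherwise, $|a_k-G_k(y_*)|\le\eta_n$ for all $k$. Then $a_0-a_{M+1}\ge\dot G-2\eta_n>0$, and so $a_1\le\dots\le a_M$. Take
$$\lambda_0=\lambda_{M+1}=0,\qquad\lambda_k=tv_k/\widehat f_k\quad(1\le k\le M),\qquad t=ILH^s/(c_1\dot G\nu).$$
Then $b\|\lambda\|=O_p(H^{s+\alpha})$. By (A.1), (A.7) and (A.8), $\sum_j\lambda^{\mathsf T}Z_j(a)\ge ntc_2\dot GLH^s$. Uniformly in $j$ and $a$,
$$t^{-1}\lambda^{\mathsf T}Z_j(a)=f_*(x_*)^{-1}\{T(Y_j)-G(y_*)\}\sum_kv_k\kappa_k(W_j)+o_p(1)\sum_k|\kappa_k(W_j)|.$$
So (A.9) gives $\sum_j\{\lambda^{\mathsf T}Z_j(a)\}^2\le nt^2\nu c_1^2\dot G^2/I$. Expanding the logarithm and using (A.4),
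$$\ell(\lambda,a)\ge\frac{nIL^2H^{2s}}{\nu}\Big\{\frac{c_2}{c_1}-\frac12-o_p(1)\Big\}=\Big\{\frac{2c_2}{c_1}-1-o_p(1)\Big\}\log(1/H).$$

By Lemma 1, the last expression is a lower bound for $D(\omega_n)$. The penalty in $S(\omega_n)$ is $\{1+o(1)\}\log(1/H)$, because $d$ and $T$ are fixed. Taking $\vartheta_0$ so small that $(1-d^{-1})(2c_2/c_1-1)>1$ completes the proof.

### A.4 Proof of Theorem 4

Formula (3.7) is derived in Section A.4.1. Fix $\delta\in(c,C_{s,\alpha})$.

Call a bounded, compactly supported function $f$ *balanced* if $\int u^if(u)\,du=0$ for $0\le i<q$. A balanced $f$ supported in an interval is the $q$th derivative of a function supported in the same interval. Hence, with $C$ depending on the length of the interval,
$$\|f\|_{-\alpha}^2\le\|f\|_0^2+\|f\|_{-q}^2\le C\sup|f|^2.\tag{A.10}$$

**Lemma 3.** *There are $\theta_0<1$, a smooth nondecreasing $\gamma$ with $\gamma'\in C_c^\infty$, and a balanced $\psi_0\in C_c^\infty$, such that $\|\psi_0\|_{-\alpha}\le\theta_0$ and $|\gamma(u)+\psi_0(u)+\delta u|\le\theta_0|u|^s$ for all $u$.*

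*Proof.* Take $\delta_1\in(\delta,C_{s,\alpha})$. Let $\varpi\in C_c^\infty$ be even, take values in $[0,1]$, and equal 1 on $[-1,1]$. Consider the functions $\rho'-\psi'-\delta_1$, where:

- $\rho$ is smooth, $|\rho(u)|\le|u|^s$, and $\rho(u)=(\delta_1+1)u$ for all large $|u|$;
- $\psi\in C_c^\infty$ is balanced and $\|\psi\|_{-\alpha}\le1$.

They form a convex set $\mathcal S$ of continuous functions on the compact space $\mathbb R\cup\{\infty\}$, all equal to 1 at $\infty$. We claim that one of them is strictly positive.

If not, the Hahn–Banach theorem separates $\mathcal S$ from the open cone of strictly positive functions. This gives a probability measure $\mu$ with $\int f\,d\mu\le0$ for all $f\in\mathcal S$. Mass at $\infty$ contributes positively, so we may remove it and renormalize. Since $\mathcal S$ is invariant under reflection, we may also take $\mu$ to be symmetric.

Given $\rho\in C_c^\infty$ with $|\rho(u)|\le|u|^s$, add $(\delta_1+1)u\{1-\varpi(u/R)\}$ to it. The sum is admissible for large $R$ because $s>1$. Letting $R\to\infty$ gives
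$$\int\rho'\,d\mu+\Big|\int\psi'\,d\mu\Big|\le\delta_1.\tag{A.11}$$

In particular, the functional $\psi\mapsto\int\psi'd\mu$, on balanced functions in $C_c^\infty$, has a finite norm $c_0$ relative to $\|\cdot\|_{-\alpha}$. Represent it, by the Riesz theorem, as the inner product of $|t|^{-\alpha}\phi_\psi$ with a function $F$ of norm $c_0$ in $L^2(dt/2\pi)$. Taking $\psi=\Psi^{(q)}$ for arbitrary $\Psi\in C_c^\infty$ shows that $|F(t)|=|t|^{\alpha+1}|\phi_\mu(t)|$ almost everywhere. So $\mu$ has a density $\Phi$ in the Sobolev space of order $\alpha+1$, with $\|\Phi'\|_\alpha=c_0$. Taking suprema in (A.11) gives $B(\Phi)+\|\Phi'\|_\alpha\le\delta_1$.

Since $\Phi$ vanishes at infinity, $s\int|u|^{s-1}\Phi\le B(\Phi)<\infty$. Multiplying $\Phi$ by $\varpi(\cdot/R)$, mollifying and renormalizing therefore changes both $B(\Phi)$ and $\|\Phi'\|_\alpha$ by arbitrarily little. Thus $C_{s,\alpha}\le\delta_1$, a contradiction.

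The claim provides $\rho$ and $\psi$ for which $\widetilde\gamma(u)=\rho(u)-\psi(u)-\delta_1u$ is increasing and equals $u$ for large $|u|$. Multiply its derivative by $\varpi(\cdot/R)$, keeping its value at 0. For large $R$ the bound $|\widetilde\gamma+\psi+\delta_1u|\le|u|^s$ persists, since the left side is at most $(1+\delta_1)|u|$ when $|u|\ge R$. Finally, multiply both functions by $\theta_0=\delta/\delta_1$. □

Lemma 3 controls only the part of the likelihood that is linear in $g$. Convolution with $f_U$ need not damp the higher powers of $g$ to the same extent, and they can dominate. We therefore balance those powers too.

We shall twice use the following consequence of the contraction mapping theorem.

> If maps $F_n$, between spaces of the same finite dimension, converge in $C^1$ near 0 to a map $F$ with $F(0)=0$ and $F'(0)$ invertible, then for large $n$ the map $F_n$ has a zero of norm $O(\|F_n(0)\|)$.  (A.12)

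**Lemma 4.** *There are $\theta<1$, $R_*>0$ and smooth functions $\gamma_0,\gamma_1$, equal and locally constant outside $[-R_*,R_*]$, such that:*

*(i) $\gamma_0$ is nondecreasing, and $|\gamma_1(u)+\delta u|\le\theta|u|^s$ for all $u$;*

*(ii) $\gamma_1^l-\gamma_0^l$ is balanced for $1\le l\le q$, and $\|\gamma_1-\gamma_0\|_{-\alpha}\le\theta$;*

*(iii) the functions $u^i\gamma_1(u)^{l-1}$, for $0\le i<q$ and $1\le l\le q$, are linearly independent on some open interval $\mathcal K\subset(1,R_*)$.*

*Proof.* Take $\gamma$ and $\psi_0$ from Lemma 3. Let $R$ be large, and put $R_*=(q+1)R$. Choose a smooth nondecreasing $\Theta$ that vanishes on $(-\infty,R/2]$, equals $2q+2$ on $[R_*,\infty)$, and satisfies $\Theta(jR+t)=2j+t$ for $1\le j\le q$ and $0\le t\le1$. Define
$$\gamma_0=\gamma+R(e^\Theta-1),\qquad\gamma_1(u)=\gamma_0(u)+\psi_0(u)+R\sum_{j=1}^q\zeta_j(u-jR),$$
where the functions $\zeta_j\in C_c^\infty(0,\frac12)$ are to be found.

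Put $z=1+\{\gamma_0-\gamma(\infty)\}/R$. Then $z=e^\Theta$ on $[R/2,\infty)$, and $z=1+O(R^{-1})$ on the support of $\psi_0$. Balance of the differences of all powers up to $q$ is unaffected by a common affine transformation of $\gamma_0$ and $\gamma_1$. It therefore suffices that, for $0\le i<q$, $1\le j\le q$ and $2\le l\le q$,
$$\int t^i\zeta_j(t)\,dt=0,$$
$$\sum_{j=1}^q\int_0^1\Big(j+\frac tR\Big)^i\big[\{e^{2j+t}+\zeta_j(t)\}^l-e^{l(2j+t)}\big]dt=-\int\Big(\frac uR\Big)^i\Big\{\Big(z+\frac{\psi_0}R\Big)^l-z^l\Big\}du.$$
The last expression in braces is $l\psi_0/R+O(R^{-2})$ on the support of $\psi_0$, and is zero elsewhere. As $\psi_0$ is balanced, the right side is $O(R^{-2})$.

In the limit $R\to\infty$, the derivatives of the left sides at $\zeta=0$ are the functionals
$$\int t^i\zeta_j(t)\,dt\qquad\text{and}\qquad l\sum_jj^ie^{2j(l-1)}\int e^{(l-1)t}\zeta_j(t)\,dt.$$
These are linearly independent, because the functions $t^i$ and $e^{(l-1)t}$ are linearly independent and the Vandermonde matrix $(j^i)$ is invertible. Restrict $\zeta=(\zeta_1,\dots,\zeta_q)$ to a finite-dimensional space on which the functionals define a bijection. By (A.12), the equations have a solution $\zeta=O(R^{-2})$.

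Each $\zeta_j$ is balanced, so (A.10) gives $\|\gamma_1-\gamma_0\|_{-\alpha}\le\theta_0+O(R^{-1})$. The function $\gamma_1-\gamma-\psi_0$ vanishes for $u\le R/2$ and is $O(R)$ elsewhere, so it is bounded by $CR^{1-s}|u|^s$. This proves (i) and (ii) for large $R$. On $\mathcal K=(R+\frac12,R+1)$ the function $\gamma_1$ is a constant plus a nonzero multiple of $e^u$, which gives (iii). □

*Step 1: the hypotheses.* Shift $Y$ so that $y_*=0$. Let $t_*$ be the minimizer in (3.7), and put $\psi=\gamma_1-\gamma_0$. Let $N=\lfloor1/(H\log^2n)\rfloor$, and $z_k=x_*+kH\log n$ for $1\le k\le N$. The null model has design density $f_*$ and regression function
$$g_0(x)=g_*(x)\,\mathbf 1\{|x-x_*|>3/\log n\}+LH^s\sum_{k=1}^N\gamma_0\{(x-z_k)/H\}.$$
This function is nondecreasing on $[0,1]$. It converges uniformly to $g_*$, since $NH^s\to0$.

For $|u|\le R_*$, put $w_{k0}(u)=f_*(z_k+Hu)/f_*(x_*)$ and $w_{k1}=w_{k0}+t_*LH^s\psi$. Both converge to 1, uniformly in $u$ and $k$. By Lemma 4(ii), (iii) and (A.12), there are functions $\xi_k$ in a fixed finite-dimensional subspace of $C_c^\infty(\mathcal K)$, tending to zero uniformly in $k$, for which
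$$\psi_{kl}=w_{k1}(\gamma_1+\xi_k)^l-w_{k0}\gamma_0^l$$
is balanced for $1\le l\le q$. Here $\psi_{kl}$ is extended by zero outside $[-R_*,R_*]$. The function $\psi_{k0}=t_*LH^s\psi$ is also balanced, and $\psi_{k1}\to\psi$ uniformly.

With $u=(x-z_k)/H$, the $k$th alternative is
$$g_k(x)=g_0(x)+LH^s(\psi+\xi_k)(u),\qquad f_k(x)=f_*(x)+t_*LH^sf_*(x_*)\psi(u).$$
For large $n$, $f_k$ is a density. Put $\mu_k=g_k(z_k)$, so that $\max_k|\mu_k|\to0$.

The function $\{g_k(z_k+Hu)-\mu_k\}/(LH^s)$ equals $\gamma_1+\xi_k$ for $|u|\le\frac12\log n$. It is $O(|u|/\log n)$ for $\frac12\log n\le|u|\le1/(H\log n)$. By Lemma 4(i), and since $s>1$, condition (3.4) holds at $z_k$ with $e_n=0$ and $g_k'(z_k)=-\delta LH^{s-1}$. Thus any choice $k=k(n)$ gives a $c$-alternative.

*Step 2: a convolution bound.* Let $p_k(w,y)$ be the density of $(W,Y)$ in model $k$, for $0\le k\le N$. Fix an interval $\mathcal U$ around $x_*$ on which $f_*$ is bounded away from zero and $|g_*|\le\eta_0/2$. Put $\pi(w)=\int_{\mathcal U}f_U(w-x)\,dx$. By (3.6)(b), for large $n$,
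$$p_0(w,y)\ge\pi(w)f_\epsilon(y)/\{C\Lambda(y)\}.\tag{A.13}$$
By (3.6)(a), $\pi$ is bounded away from zero near $x_*$.

Choose $\eta_n\to0$ so slowly that $\eta_n\ge6/\log n$ and $\int_{|u|>\eta_n/2}(f_U^{(q)})^2/f_U\le\log n$. Let $m_n(y)=\inf_{|w-x_*|\le\eta_n}p_0(w,y)$. Then $1/m_n\le C\Lambda/f_\epsilon$. Also $m_n\to p_*$ pointwise, because $f_\epsilon$ is bounded and uniformly continuous and translation is continuous in $L^1$.

Consider $F(x)=\sum_ka_k\varphi_k\{(x-z_k)/H\}$, where the $\varphi_k$ are balanced, uniformly bounded and supported in $[-R_*,R_*]$. Write $F_H=F(H\,\cdot)$. The summands have disjoint supports, as do their $q$-fold primitives, so $\|F_H\|_{-q}^2+\|F_H\|_{-\alpha}^2\le C\|a\|^2$. We claim that, uniformly in $a$, $y$ and the $\varphi_k$,
$$\int\frac{(F*f_U)(w)^2}{p_0(w,y)}\,dw\le H^{2\alpha+1}\Big\{\frac{|A|^2\|F_H\|_{-\alpha}^2}{m_n(y)}+o(1)\|a\|^2\frac{\Lambda(y)}{f_\epsilon(y)}\Big\}.\tag{A.14}$$

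For $|w-x_*|\le\eta_n$, use $p_0\ge m_n$ and the identity
$$\int(F*f_U)^2=\frac H{2\pi}\int|\phi_{F_H}(t)|^2|\phi_U(t/H)|^2dt.$$
By (3.1)(a), the range $|t|>H\log n$ contributes at most $\{1+o(1)\}|A|^2H^{2\alpha+1}\|F_H\|_{-\alpha}^2$. The remaining range contributes at most $H(H\log n)^{2q}\|F_H\|_{-q}^2=o(H^{2\alpha+1})\|a\|^2$.

For $|w-x_*|>\eta_n$, write $F=H^q\widetilde F^{(q)}$, where $\widetilde F$ is supported within $\eta_n/2$ of $x_*$ and $\int\widetilde F^2\le CH\|a\|^2$. Integration by parts and the Cauchy–Schwarz inequality give
$$(F*f_U)(w)^2\le H^{2q}\pi(w)\int\widetilde F(x)^2\,\frac{f_U^{(q)}(w-x)^2}{f_U(w-x)}\,dx.$$
By (A.13), these $w$ contribute at most $CH^{2q+1}(\log n)\|a\|^2\Lambda/f_\epsilon$. Since $q>\alpha$, this proves (A.14).

*Step 3: chi-squared distances.* Taylor expansion of $f_\epsilon$ gives
$$(p_k-p_0)(w,y)=f_*(x_*)\sum_{l=0}^q\frac{(-LH^s)^l}{l!}f_\epsilon^{(l)}(y-\mu_k)\Big\{\psi_{kl}\Big(\frac{\cdot-z_k}H\Big)*f_U\Big\}(w)+r_k(w,y),$$
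where
$$|r_k(w,y)|\le CH^{s(q+1)}\Lambda(y)f_\epsilon(y)\int_{|x-z_k|\le R_*H}f_U(w-x)\,dx.$$
By the Cauchy–Schwarz inequality and (A.13),
$$\int\Big(\sum_ka_kr_k\Big)^2p_0^{-1}\,dw\le CH^{2s(q+1)+1}\|a\|^2\Lambda(y)^3f_\epsilon(y),$$
and $H^{2s(q+1)+1}=o(H^{2s+2\alpha+1})$. Apply (A.14) to each of the other terms, with $y$ fixed. Since $H^{2s+2\alpha+1}=O(n^{-1}\log n)$, we obtain
$$\int\Big\{\sum_ka_k(p_k-p_0)\Big\}^2p_0^{-1}\,dw\le C\,\frac{\log n}n\,\|a\|^2\Lambda(y)^3f_\epsilon(y).\tag{A.15}$$
Define $\Gamma_{kl}=n\iint(p_k-p_0)(p_l-p_0)/p_0$. By (A.15), the matrix $\Gamma$ has operator norm $O(\log n)$.

For a single $k$, the leading part of $p_k-p_0$ is
$$LH^sf_*(x_*)\,(t_*f_\epsilon-f_\epsilon')(y-\mu_k)\,\big[\psi\{(\cdot-z_k)/H\}*f_U\big](w).$$
The rest consists of $r_k$, the terms with $l\ge2$, and a term involving the balanced function $\psi_{k1}-\psi=o(1)$. By the bounds above, its squared norm in $L^2(1/p_0)$ is $o(n^{-1}\log n)$. Now (A.14), dominated convergence in $y$, (3.7) and (A.4) give
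$$\max_k\Gamma_{kk}\le\{\theta^2+o(1)\}\,nIL^2H^{2s+2\alpha+1}=\{2\theta^2+o(1)\}\log N.\tag{A.16}$$

*Step 4: the mixture.* We finish with a truncated second moment argument, as is usual for detection at an unknown location. Let $\Delta_k=p_k/p_0-1$ and $\mathcal L_k=\prod_j\{1+\Delta_k(W_j,Y_j)\}$.

By (3.6)(b) and (A.13), $|\Delta_k|\le CH^s\Lambda(y)^2$. This tends to zero uniformly on the set where $\Lambda(y)\le H^{-s/4}$. By (A.15), the complement of that set contributes $o(n^{-1}\log n)$ to $E_0\Delta_k^2$.

Fix $\xi\in(0,1)$ and $\theta_1$ with $(1+\xi)\theta^2<\theta_1<1$. On the first set, expand $(1+\Delta_k)^{1+\xi}$ to second order. On its complement, use $(1+\Delta)^{1+\xi}\le1+(1+\xi)\Delta+\xi\Delta^2$. Since $E_0\Delta_k=0$, (A.16) gives
$$E_k\mathcal L_k^\xi=E_0\mathcal L_k^{1+\xi}\le N^{\xi(1+\xi)\theta^2+o(1)}.$$
Hence $\max_kP_k(\mathcal L_k>N^{\theta_1})\to0$.

Put $\widetilde{\mathcal L}_k=\mathcal L_k\mathbf 1(\mathcal L_k\le N^{\theta_1})$ and $\bar{\mathcal L}=N^{-1}\sum_k\widetilde{\mathcal L}_k$. Then $E_0\bar{\mathcal L}\to1$, and
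$$E_0(\widetilde{\mathcal L}_k\widetilde{\mathcal L}_l)\le\min(e^{\Gamma_{kl}},N^{\theta_1}).$$
Each row of $\Gamma$ has squared norm $O(\log^2n)$, so it has $O(\log^4n)$ entries exceeding $1/\log n$. Therefore
$$E_0\bar{\mathcal L}^2\le e^{1/\log n}+O(N^{\theta_1-1}\log^4n)\to1,$$
and $\bar{\mathcal L}\to1$ in $L^2(P_0)$. For any test function $\Psi_n$ with $E_0\Psi_n\le\beta$, it follows that
$$\min_kE_k\Psi_n\le N^{-1}\sum_kE_k\Psi_n\le E_0(\Psi_n\bar{\mathcal L})+o(1)\le\beta+o(1).$$
Choosing $k(n)$ to attain the minimum completes the proof.

#### A.4.1 Argument leading to (3.7)

Work in $L^2(p_*)$, noting that $p_*$ has finite mass. Put $\varphi_1=-f_\epsilon'(\cdot-y_*)/p_*$ and $\varphi_0=f_\epsilon(\cdot-y_*)/p_*$. As at (A.13), $p_*(y+y_*)\ge f_\epsilon(y)/\{C\Lambda(y)\}$, so both functions belong to this space. Also $\langle1,\varphi_0\rangle=1$ and $\langle1,\varphi_1\rangle=0$.

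For $T\in\mathcal T$, let $\widetilde T=T-\langle T,\varphi_0\rangle$. Then $V_T(x_*)=\|\widetilde T\|^2$ and, on integrating by parts, $G'(y_*)=\langle\widetilde T,\varphi_1\rangle$. Members of $\mathcal T$ plus constants are dense in $L^2(p_*)$, so the functions $\widetilde T$ are dense in the orthogonal complement of $\varphi_0$. The supremum of $G'(y_*)^2/V_T(x_*)$ is therefore the squared norm of the projection of $\varphi_1$ onto that complement. This equals $\min_t\|\varphi_1+t\varphi_0\|^2$, which gives (3.7).
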